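# A BIDIAGONAL PROOF OF THE ROOT THEOREMS FOR THE ORTHOGONAL AND RESIDUAL POLYNOMIALS OF A CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider step $i$ of a conjugate gradient method with nonsingular preconditioned matrix $CA$, Hermitian positive definite inner product matrix $B$, and nonzero residual. Manteuffel and Otto showed that the residual polynomial determines the Jordan form of the $B$-orthogonal section of $(CA)^{-1}$ onto the $i$-th Krylov subspace. Each root contributes one block, at its reciprocal, and any deficiency in the degree contributes one block at zero. We prove this by writing down a basis in which the section is bidiagonal, with these eigenvalues on the diagonal. One identity covers simple roots, multiple roots and deficient degree. The corresponding theorem for the orthogonal polynomials follows in the same way, and neither proof depends on the other.

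Key words: residual polynomials, orthogonal polynomials, conjugate gradient method, harmonic Ritz values, Newton basis, Jordan form

## 1. Introduction

### 1.1. Motivation

Let the nonsingular $(n\times n)$ system

$$A\underline{x}=\underline{b} \tag{1.1}$$

be preconditioned by a nonsingular matrix $C$, and let $B$ be Hermitian positive definite. Write $M=CA$. An initial guess $\underline{x}_0$ gives the preconditioned residual $\underline{s}_0=C(\underline{b}-A\underline{x}_0)$ and the Krylov subspaces

$$\mathcal{K}_i=sp\{\underline{s}_0,M\underline{s}_0,\ldots,M^{i-1}\underline{s}_0\},\qquad i\ge 1. \tag{1.2}$$

The conjugate gradient method selects the point $\underline{x}_i\in\underline{x}_0+\mathcal{K}_i$ whose error $\underline{e}_i=\underline{x}-\underline{x}_i$ is $B$-orthogonal to $\mathcal{K}_i$. The preconditioned residual $\underline{s}_i=M\underline{e}_i$ therefore satisfies

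$$\underline{s}_i=\rho_i(M)\underline{s}_0,\qquad M^{-1}\underline{s}_i\perp_B\mathcal{K}_i, \tag{1.3}$$

where the *residual polynomial* $\rho_i$ has degree at most $i$ and $\rho_i(0)=1$. The degree falls below $i$ when the iteration stagnates. The direction vector, suitably scaled, satisfies

$$\underline{p}_i=\phi_i(M)\underline{s}_0,\qquad \underline{p}_i\perp_B\mathcal{K}_i, \tag{1.4}$$

where the *orthogonal polynomial* $\phi_i$ is monic of degree $i$.

Manteuffel and Otto [MaOt94, Theorem 2.3] proved that, if $\underline{s}_i\neq\underline{0}$, the roots of $\rho_i$ are the reciprocals of the nonzero eigenvalues of the section of $M^{-1}$ onto $\mathcal{K}_i$. They also found the Jordan blocks of that section. Their Theorem 2.1 is the analogue for $\phi_i$ and the section of $M$ when $\underline{p}_i\ne\underline{0}$. Closely related results are due to Freund [Fr92]. For GMRES the roots of $\rho_i$ are now called harmonic Ritz values (see [PPV95], [GoRo99], and [EHJM25] for a recent account). Their behavior under stagnation is described in [DDM17].

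The proof in [MaOt94] works one root at a time. It first constructs Jordan chains for $\phi_i$. For $\rho_i$ it finds an eigenvector for each root. It then obtains the block structure by rewriting $\mathcal{K}_i$ as a Krylov subspace of $M^{-1}$, recognizing the reversal of $\rho_i$ as an orthogonal polynomial there, and applying the first theorem.

The shortest alternative known to us uses the power basis in (1.2), in which each section is a companion matrix. One must then find the characteristic polynomial of a companion matrix, by expanding a determinant or by a cyclic vector and the Cayley–Hamilton theorem (cf. [HoJo13, Section 3.3]). One must also show that its eigenspaces are one-dimensional.

Our proof removes the computation of the characteristic polynomial. We factor $\rho_i$ into exactly $i$ factors $1-\mu z$, allowing $\mu=0$, and trade these factors one at a time for factors $z$. The resulting basis makes the section of $M^{-1}$ bidiagonal, so its eigenvalues and their multiplicities can be read off the diagonal.

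The ingredients are not new. Removing a linear factor to produce an eigenvector is the device of [MaOt94], and related products occur in implicit restarting [So92], [Mo00]. The bases below are Newton bases, whose use in Krylov subspaces is familiar from [BHR94]. The bidiagonal matrix is the one Opitz [Op64] associated with divided differences, and the bidiagonal form of multiplication modulo a polynomial is classical (see [dB05], and [Ca91] for related companion matrices). What we contribute is the choice (2.5), which applies these ideas directly to the residual polynomial, whatever its degree.

Section 2 contains the proofs, with the main result in Section 2.2. None of the results cited above is used in them.

### 1.2. Notation

Arithmetic is exact and over the complex numbers. Vectors are underlined, and an empty product of matrices is $I$.

| Symbol | Meaning |
|---|---|
| $\langle B\cdot,\cdot\rangle$, $\perp_B$ | The $B$-inner product, and orthogonality in it. |
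| $\Pi$ | The $B$-orthogonal projector onto $\mathcal{K}_i$. |
| Section of $N$ | The map $\underline{y}\mapsto\Pi N\underline{y}$ from $\mathcal{K}_i$ to itself. |
| $\mathcal{F}_B(N)$ | The set of quotients $\langle BN\underline{y},\underline{y}\rangle/\langle B\underline{y},\underline{y}\rangle$, $\underline{y}\ne\underline{0}$. |
| $J(\mu_1,\ldots,\mu_i)$ | The $i\times i$ matrix with diagonal $\mu_1,\ldots,\mu_i$, ones on the superdiagonal, and zeros elsewhere. |

The theorems of [MaOt94] are stated in coordinates, and the translation is as follows. Suppose $\dim\mathcal{K}_i=i$, and let $V_i$ and $W_i$ be $n\times i$ matrices whose columns span $\mathcal{K}_i$. Then $W_i^*BV_i$ is nonsingular, because $W_i=V_iR$ with $R$ nonsingular and $V_i^*BV_i$ is positive definite. If $S$ represents the section of $N$ in the basis $V_i$, the columns of $NV_i-V_iS$ are $B$-orthogonal to $\mathcal{K}_i$. Hence

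$$S=(W_i^*BV_i)^{-1}W_i^*BNV_i. \tag{1.5}$$

Thus the eigenvalues of the section are the values $\mu$ for which

$$W_i^*BNV_i\,\underline{w}=\mu\,W_i^*BV_i\,\underline{w} \tag{1.6}$$

has a nonzero solution. The matrix (1.5) has the Jordan form of the section for every choice of $V_i$ and $W_i$.

## 2. The Roots

We begin with two elementary facts. The first shows that $\mathcal{K}_i$ has full dimension until the iteration terminates.

**Lemma 2.1.** If (1.3) holds with $\underline{s}_i\neq\underline{0}$, or (1.4) holds with $\underline{p}_i\neq\underline{0}$, then $\dim\mathcal{K}_i=i$.

**Proof.** Otherwise some $M^k\underline{s}_0$ with $k<i$ lies in the span of its predecessors. That span is invariant under $M$, and it equals $\mathcal{K}_i$. So $\mathcal{K}_i$ contains every polynomial in $M$ applied to $\underline{s}_0$. When $M$ is nonsingular, $\mathcal{K}_i$ is also invariant under $M^{-1}$. The vector $\underline{p}_i$ in (1.4), or $M^{-1}\underline{s}_i$ in (1.3), then lies in $\mathcal{K}_i$ and is $B$-orthogonal to it, so it is zero. $\square$

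**Lemma 2.2.** The matrix $J=J(\mu_1,\ldots,\mu_i)$ has exactly one Jordan block for each distinct number among $\mu_1,\ldots,\mu_i$, and no others. The size of the block is the number of times that number occurs.

**Proof.** Since $J$ is triangular, its diagonal lists its eigenvalues with their algebraic multiplicities. If $J\underline{y}=\mu\underline{y}$, then $y_{k+1}=(\mu-\mu_k)y_k$ for $k<i$. Thus $y_1$ determines $\underline{y}$, and each eigenspace has dimension one. $\square$

### 2.1. Orthogonal Polynomials

The following statement contains [MaOt94, Theorem 2.1]. Here $M$ may be singular.

**Theorem 2.3.** Let $\phi_i(z)=\prod_{\ell=1}^i(z-\lambda_\ell)$ satisfy (1.4). Suppose $\dim\mathcal{K}_i=i$, as is the case if $\underline{p}_i\ne\underline{0}$. Then the section of $M$ has matrix $J(\lambda_1,\ldots,\lambda_i)$ in a suitable basis.

Consequently, for $N=M$ the eigenvalues of (1.6) are exactly the roots of $\phi_i$. A root of multiplicity $m$ has a single Jordan block in (1.5), of size $m$.

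**Proof.** Set

$$\underline{u}_k=\prod_{\ell=k+1}^{i}(M-\lambda_\ell I)\,\underline{s}_0,\qquad k=0,\ldots,i. \tag{2.1}$$

The polynomials defining $\underline{u}_1,\ldots,\underline{u}_i$ have degrees $i-1,\ldots,0$, so these vectors form a basis of $\mathcal{K}_i$. By construction,

$$M\underline{u}_k=\lambda_k\underline{u}_k+\underline{u}_{k-1},\qquad k=1,\ldots,i. \tag{2.2}$$

Apply $\Pi$. It fixes $\underline{u}_1,\ldots,\underline{u}_i$ and annihilates $\underline{u}_0=\underline{p}_i$, so the section has matrix $J(\lambda_1,\ldots,\lambda_i)$. Lemma 2.2 gives the rest. $\square$

**Corollary 2.4.** Under the hypotheses of Theorem 2.3, every root of $\phi_i$ belongs to $\mathcal{F}_B(M)$.

**Proof.** List the root first. Since $\underline{u}_0\perp_B\underline{u}_1$, equation (2.2) gives

$$\langle BM\underline{u}_1,\underline{u}_1\rangle=\lambda_1\langle B\underline{u}_1,\underline{u}_1\rangle.\qquad\square \tag{2.3}$$

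### 2.2. Residual Polynomials

Let $\rho_i$ have degree $d\le i$. Since $\rho_i(0)=1$, we can write it with exactly $i$ factors:

$$\rho_i(z)=\prod_{\ell=1}^{i}(1-\mu_\ell z). \tag{2.4}$$

The list $\mu_1,\ldots,\mu_i$ consists of the reciprocals of the $d$ roots, repeated according to multiplicity, together with $i-d$ zeros. Its order is arbitrary. The main result, which contains [MaOt94, Theorem 2.3], is the following.

**Theorem 2.5.** Let $M$ be nonsingular, and let the polynomial (2.4), of degree $d\le i$, satisfy (1.3). Suppose $\dim\mathcal{K}_i=i$, as is the case if $\underline{s}_i\ne\underline{0}$. Then the section of $M^{-1}$ has matrix $J(\mu_1,\ldots,\mu_i)$ in a suitable basis.

Consequently, for $N=M^{-1}$ the nonzero eigenvalues of (1.6) are exactly the reciprocals of the roots of $\rho_i$. The Jordan form of (1.5) consists of

*i)* one block of size $m$ with eigenvalue $1/\lambda$ for each distinct root $\lambda$, where $m$ is its multiplicity;

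*ii)* one block of size $i-d$ with eigenvalue $0$, if $d<i$.

**Proof.** Set

$$\underline{v}_k=M^{k-1}\prod_{\ell=k+1}^{i}(I-\mu_\ell M)\,\underline{s}_0,\qquad k=0,\ldots,i. \tag{2.5}$$

For $k\geq1$, the vector $\underline{v}_k$ is $M^{k-1}\underline{s}_0$ plus a combination of the $M^j\underline{s}_0$ with $k\le j\le i-1$. Hence $\underline{v}_1,\ldots,\underline{v}_i$ form a basis of $\mathcal{K}_i$. By construction $M^{-1}(I-\mu_kM)\underline{v}_k=\underline{v}_{k-1}$, that is,

$$M^{-1}\underline{v}_k=\mu_k\underline{v}_k+\underline{v}_{k-1},\qquad k=1,\ldots,i. \tag{2.6}$$

Apply $\Pi$. It fixes $\underline{v}_1,\ldots,\underline{v}_i$ and, by (1.3), annihilates $\underline{v}_0=M^{-1}\underline{s}_i$. So the section has matrix $J(\mu_1,\ldots,\mu_i)$. Lemma 2.2 gives the rest. $\square$

**Corollary 2.6.** Under the hypotheses of Theorem 2.5, the reciprocal of every root of $\rho_i$ belongs to $\mathcal{F}_B(M^{-1})$. If $d<i$, so does $0$.

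**Proof.** List the number in question first. Since $\underline{v}_0\perp_B\underline{v}_1$, equation (2.6) gives

$$\langle BM^{-1}\underline{v}_1,\underline{v}_1\rangle=\mu_1\langle B\underline{v}_1,\underline{v}_1\rangle.\qquad\square \tag{2.7}$$

### 2.3. Implications

Throughout this section we keep the hypotheses of Theorem 2.5.

The proof displays the Jordan chains. If $\mu$ occurs $m$ times in (2.4), list those occurrences first. The leading $m\times m$ submatrix of $J$ is then a Jordan block, with chain

$$\underline{v}_k=q_k(M)\underline{s}_0,\qquad q_k(z)=\frac{z^{k-1}\rho_i(z)}{(1-\mu z)^k},\qquad k=1,\ldots,m. \tag{2.8}$$

For $\mu=0$ this chain is $\underline{s}_i,M\underline{s}_i,\ldots,M^{i-d-1}\underline{s}_i$. Thus at a stagnant step the residual is itself a null vector of the section.

As an illustration, suppose $i=3$ and $\rho_3(z)=(1-z/\lambda)^2$, so that there is both a double root and a deficient degree. The ordering $1/\lambda,\,1/\lambda,\,0$ gives

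$$\underline{v}_1=\underline{s}_0-\frac1\lambda M\underline{s}_0,\quad \underline{v}_2=M\underline{s}_0,\quad \underline{v}_3=M^2\underline{s}_0,\qquad J=\begin{bmatrix}1/\lambda&1&0\\0&1/\lambda&1\\0&0&0\end{bmatrix}. \tag{2.9}$$

The section has a block of size two at $1/\lambda$ and a block of size one at $0$.

GMRES is the case $C=I$, $B=A^*A$. With $N=A^{-1}$ and $W_i=V_i$, equation (1.6) reads

$$(AV_i)^*V_i\,\underline{w}=\mu\,(AV_i)^*(AV_i)\,\underline{w}. \tag{2.10}$$

This is the harmonic Ritz problem for the values $1/\mu$. Theorem 2.5 identifies its finite values with the roots of $\rho_i$, including multiplicities, and shows that exactly $i-d$ values are infinite.

## 3. Concluding Remarks

The proof of the main theorem consists of the basis (2.5) and the identity (2.6), together with the two short lemmas. It needs no theorem on orthogonal polynomials or companion matrices, no determinant expansion, and no Cayley–Hamilton theorem. Multiple roots and deficient degree require no separate argument.

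The two bases are related. The vectors (2.5) equal $\prod_{\ell>k}(M^{-1}-\mu_\ell I)M^{i-1}\underline{s}_0$, so they are the vectors (2.1) formed from $M^{-1}$ and $M^{i-1}\underline{s}_0$. This explains the reversal in [MaOt94], although the proof of Theorem 2.5 does not need it.

Finally, once $\dim\mathcal{K}_i=i$ is known, the two proofs use only that $\Pi$ is a projector onto $\mathcal{K}_i$ annihilating $\underline{p}_i$ or $M^{-1}\underline{s}_i$, respectively. The bidiagonal forms therefore hold unchanged for any oblique projector with this property.
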